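# A Short Proof of the Regret Bounds for Monte Carlo Sampling in Extensive Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo counterfactual regret minimization (MCCFR) is a standard method for solving large games of imperfect information. Lanctot, Waugh, Zinkevich, and Bowling bounded its regret in terms of a structural constant $M_i$ of the game. We give a short, self-contained proof of their bounds. The idea is to choose one inner product in which the sampled regret and the sampling error both grow by orthogonal steps. The theorem then follows from a telescoping product, two expansions of a square, and one use each of the Cauchy–Schwarz and Markov inequalities. The argument lowers the confidence factor from $1+\sqrt{2/p}$ to $1+1/\sqrt p$ and avoids a reversed inequality in the original proof.

## 1 Introduction

Counterfactual regret minimization (CFR), due to Zinkevich and colleagues [1], approximates an equilibrium by running regret-matching at every information set. Lanctot and colleagues [2] showed that it suffices to sample part of the game tree on each iteration. Their main result [2, Theorem 4] states that under external-sampling, with probability at least $1-p$, average regret after $T$ iterations is at most
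$$\left(1+\sqrt{2/p}\right)\Delta_{u,i}M_i\sqrt{|A_i|}\big/\sqrt T .$$
Their analysis imports the regret decomposition of [1] and develops fifteen auxiliary lemmas, eight of them in a study of deterministic strategies. Gibson and colleagues [3, 4] extended the approach to other estimators and sampling schemes.

The simplest analysis we know of is that of Farina, Kroer, and Sandholm [5], which applies to any regret minimizer. They compare true and sampled regret using the Azuma–Hoeffding inequality, and take a bound on sampled regret as given. Their comparison [5, Proposition 1] is for a strategy fixed in advance, whereas the best strategy in hindsight depends on the samples. To reach the theorem above by this route, one must add the whole deterministic analysis of CFR with the constant $M_i$. One also needs a uniformity argument, such as a union bound over pure strategies. McAleer and colleagues [6], analyzing a related algorithm, instead apply Azuma–Hoeffding at each information set and take a union bound over those.

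In this paper, we treat all information sets at once, as a single vector in a weighted Euclidean space. The sampling error is then handled by the same one-line calculation as regret-matching itself. The proof uses no exponential inequality, no union bound, no induction over the game tree, and no estimate of the unsampled regrets. We first fix notation and describe the algorithms, and then state the bounds. The proof of the main theorem consists of Lemma 1 and Sections A.1, A.2, and A.3.2.

Several ingredients are known, and we reprove each of them. The regret-matching potential is due to Blackwell [7] and to Hart and Mas-Colell [8]. Lemma 2 is the equality form of the decomposition in [1]. It appears in [4, 9], and Guo and Ye [10] indicate the proof by telescoping. Zhou and colleagues [9] also bound information sets jointly, without sampling and with a different game constant. From [2] we take the second-moment treatment of the error and the observation that a sample meets each class of information sets at most once. Our contribution is the choice of inner product and the shorter argument it permits.

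## 2 Background

We consider a finite extensive game [11] with terminal histories $Z$, and write $h\sqsubseteq z$ when $h$ is a prefix of $z$. Fix a player $i$ with information sets $\mathcal I_i$ and utility function $u_i$. Let $A(I)$ be the set of actions at $I$, let $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$, and let $\Delta_{u,i}=\max_z u_i(z)-\min_z u_i(z)$.

The game has **perfect recall**: all histories in one of a player's information sets share the same sequence of that player's earlier information sets and actions. As in [2], chance may also have information sets, and no history passes through any information set twice.

**Definition 1** [2] *Partition $\mathcal I_i$ into **classes**, placing two information sets together when player $i$ takes the same sequence of actions to reach them. With $\mathcal B_i$ the set of classes, the **$M$-value** is $M_i=\sum_{B\in\mathcal B_i}\sqrt{|B|}$.*

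Every move by player $i$ lengthens that player's action sequence, so no history passes through two members of one class.

### 2.1 Strategies and Regret

A **strategy** $\sigma_i$ gives a distribution $\sigma_i(\cdot|I)$ on $A(I)$ for each $I\in\mathcal I_i$. For a profile $\sigma$, let $\pi_i^\sigma(h)$ be the product of player $i$'s action probabilities along $h$. Let $\pi_{-i}^\sigma(h)$ be the product of all the others, including those of chance. For $h\sqsubseteq z$, let $\pi_i^\sigma(h,z)$ be the product of player $i$'s action probabilities on the path from $h$ to $z$. The expected payoff is $u_i(\sigma)=\sum_z\pi_i^\sigma(z)\pi_{-i}^\sigma(z)u_i(z)$.

Given profiles $\sigma^1,\dots,\sigma^T$, we abbreviate $\pi^{\sigma^t}$ to $\pi^t$. The **average overall regret** is
$$R_i^T=\frac1T\max_{\sigma_i^*}\sum_{t=1}^T\left(u_i(\sigma_i^*,\sigma_{-i}^t)-u_i(\sigma^t)\right).\tag{1}$$

### 2.2 Counterfactual Regret

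Let $Z_I$ be the set of terminal histories $z$ that have a prefix in $I$, and call that prefix $z[I]$. Let $Z_{I,a}$ consist of those with $z[I]a\sqsubseteq z$. The **counterfactual values** and **counterfactual regrets** are
$$v^t(I,a)=\sum_{z\in Z_{I,a}}\pi_{-i}^t(z)\,\pi_i^t(z[I]a,z)\,u_i(z),\qquad r^t(I,a)=v^t(I,a)-\sum_b\sigma_i^t(b|I)\,v^t(I,b).\tag{2}$$
We regard $r^t$ as a vector indexed by player $i$'s pairs $(I,a)$. For any such vector $x$, we write $x^+$ for its coordinatewise positive part.

## 3 Monte Carlo CFR

On iteration $t$, with the profile $\sigma^t$ in force, MCCFR draws a random **block** $Q^t\subseteq Z$. The opponent's strategy and the sampling distribution may depend on the past in any way. Let $\mathbf E_t$ denote expectation given everything before the draw, and let $q^t(z)$ be the corresponding probability that $z\in Q^t$. We require $q^t(z)>0$ whenever $\pi_{-i}^t(z)>0$. The **sampled** values and regrets are
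$$\tilde v^t(I,a)=\sum_{z\in Q^t\cap Z_{I,a}}\frac{\pi_{-i}^t(z)}{q^t(z)}\,\pi_i^t(z[I]a,z)\,u_i(z),\qquad \tilde r^t(I,a)=\tilde v^t(I,a)-\sum_b\sigma_i^t(b|I)\,\tilde v^t(I,b).\tag{3}$$

The algorithm stores $S_t=\sum_{s\le t}\tilde r^s$, with $S_0=0$. It plays by **regret-matching**: $\sigma_i^t(\cdot|I)$ is proportional to $S_{t-1}^+(I,\cdot)$, and is uniform when that vector is zero.

**Lemma 1** *We have $\mathbf E_t[\tilde r^t]=r^t$, and $\sum_aS_{t-1}^+(I,a)\,\tilde r^t(I,a)=0$ for every $I\in\mathcal I_i$.*

**Proof:** The term for $z$ in Equation 3 is present with probability $q^t(z)$, which gives the first claim. For the second, Equation 3 gives $\sum_a\sigma_i^t(a|I)\tilde r^t(I,a)=0$, and $S_{t-1}^+(I,\cdot)$ is a multiple of $\sigma_i^t(\cdot|I)$. ■

Taking $Q^t=Z$ gives *vanilla CFR*. The two sampling schemes introduced in [2] are as follows.

**Outcome-Sampling MCCFR.** Each block consists of one terminal history.

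**External-Sampling MCCFR.** At each information set $J$ of the opponent or chance, an action $\tau(J)$ is drawn independently from the current distribution at $J$. The block consists of the terminal histories that agree with $\tau$. Thus $q^t(z)=\pi_{-i}^t(z)$.

## 4 Theoretical Analysis

Throughout, $T\ge1$ and $p\in(0,1]$ are arbitrary. The first bound is [2, Theorem 3], which we obtain as a by-product.

**Theorem 1** *Vanilla CFR satisfies $R_i^T\le\Delta_{u,i}M_i\sqrt{|A_i|}/\sqrt T$.*

The second is the main theorem, [2, Theorem 4], with a smaller constant.

**Theorem 2** *With probability at least $1-p$, external-sampling MCCFR satisfies*
$$R_i^T\le\left(1+\frac1{\sqrt p}\right)\frac{\Delta_{u,i}M_i\sqrt{|A_i|}}{\sqrt T}.$$

The third concerns outcome-sampling. Let $U_i=\max_z|u_i(z)|$.

**Theorem 3** *Suppose that $q^t(z)\ge\delta>0$ whenever $\pi_{-i}^t(z)>0$. With probability at least $1-p$, outcome-sampling MCCFR satisfies*
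$$R_i^T\le\left(1+\frac1{\sqrt p}\right)\frac{U_iM_i\sqrt{|A_i|}}{\delta\sqrt T}.$$

If $\min u_i\le0\le\max u_i$, then $U_i\le\Delta_{u,i}$ and we recover [2, Theorem 5]. No normalization of the utilities is stated there, but Section A.5 shows that the statement is false without one. Theorems 1 and 2 need none.

All three results come from one general bound, Theorem 4 in the appendix, which also yields [2, Theorem 7]. Its proof gives every information set in a class $B$ the weight $\sqrt{|B|}$. The constant $M_i$ then arises in two ways. It is the sum of the reciprocal weights over all information sets, which controls the best strategy in hindsight. It is also the sum of one weight per class, which controls a single sample. Cauchy–Schwarz multiplies the two square roots.

The weights also close a gap. The unweighted error estimate in [2, Equation 118] has the factor $\sqrt{|\mathcal I_i||\mathcal B_i|}$, which is then replaced by $M_i$ on the grounds that $M_i$ is at least as large. In fact $M_i\le\sqrt{|\mathcal I_i||\mathcal B_i|}$, with equality only when all classes have the same size. With one class of size $n^2$ and $n$ singleton classes, $M_i=2n$ while the other quantity exceeds $n^{3/2}$. The later bound in [4] keeps the larger factor. Theorem 2 shows that the bound as first stated is nevertheless true.

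## 5 Conclusion

We have shown that the MCCFR regret bounds reduce to two orthogonality relations in one weighted Euclidean space. Regret-matching supplies the first and unbiased sampling supplies the second. Analyzing another sampling scheme only requires bounding the sampled regrets that one iteration produces within one class. A natural next question is whether weights fitted to a particular game and sampling scheme give bounds that predict which scheme converges faster.

## A Appendix

We prove one identity (Section A.1) and then the general bound (Section A.2). We apply it to the sampling schemes (Section A.3) and to vanilla CFR (Section A.4). Section A.5 contains two counterexamples, on which no other section's proofs depend.

### A.1 Preliminaries

For a strategy $\sigma_i^*$, let $\pi^*(I)$ be the product of its probabilities for player $i$'s moves leading to $I$. By perfect recall, this is the same for every history in $I$.

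**Lemma 2** *For every strategy $\sigma_i^*$,*
$$u_i(\sigma_i^*,\sigma_{-i}^t)-u_i(\sigma^t)=\sum_{I,a}\pi^*(I)\,\sigma_i^*(a|I)\,r^t(I,a).$$

**Proof:** By Equation 2, the right side equals $\sum_{I,a}\pi^*(I)\big(\sigma_i^*(a|I)-\sigma_i^t(a|I)\big)v^t(I,a)$. Expand this as a sum over terminal histories. Fix $z$, and let player $i$'s moves along $z$ have probabilities $\alpha_1,\dots,\alpha_k$ under $\sigma_i^*$ and $\beta_1,\dots,\beta_k$ under $\sigma_i^t$. The coefficient of $\pi_{-i}^t(z)u_i(z)$ is the telescoping sum
$$\sum_{j=1}^k\alpha_1\cdots\alpha_{j-1}(\alpha_j-\beta_j)\beta_{j+1}\cdots\beta_k=\alpha_1\cdots\alpha_k-\beta_1\cdots\beta_k,$$
which is also its coefficient on the left side. ■

### A.2 General MCCFR Bound

**Theorem 4** *Let $L\ge0$ be a constant. Suppose that an MCCFR algorithm satisfies, almost surely,*
$$\sum_{I\in B}\max_{a\in A(I)}\tilde r^t(I,a)^2\le L^2\qquad\text{for all }t\le T\text{ and }B\in\mathcal B_i.\tag{4}$$
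*Then $R_i^T\le(1+1/\sqrt p)\,LM_i\sqrt{|A_i|}/\sqrt T$ with probability at least $1-p$.*

**Proof:** For $I$ in the class $B$, put $w(I)=\sqrt{|B|}$. We use the inner product
$$\langle x,y\rangle=\sum_{I,a}w(I)\,x(I,a)\,y(I,a)$$
and its norm. Definition 1 and Equation 4 give
$$\sum_I\frac1{w(I)}=M_i,\qquad\|\tilde r^t\|^2\le\sum_{B}\sqrt{|B|}\,|A_i|L^2=M_i|A_i|L^2=:G^2.$$

Let $D_t=\sum_{s\le t}(r^s-\tilde r^s)$ be the sampling error. For any run of the algorithm, let $\sigma_i^*$ attain the maximum in Equation 1, and put $y(I,a)=\pi^*(I)\sigma_i^*(a|I)/w(I)$. Then $y\ge0$ and $\|y\|^2\le\sum_I1/w(I)=M_i$. By Lemma 2 and Cauchy–Schwarz,
$$TR_i^T=\langle y,S_T+D_T\rangle\le\langle y,S_T^++D_T\rangle\le\sqrt{M_i}\,\big(\|S_T^+\|+\|D_T\|\big).\tag{5}$$

Coordinatewise, $0\le S_t^+\le|S_{t-1}^++\tilde r^t|$. We now expand two squares, using $\langle S_{t-1}^+,\tilde r^t\rangle=0$ and $\mathbf E_t[\tilde r^t]=r^t$ from Lemma 1:
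$$\begin{aligned}
\|S_t^+\|^2&\le\|S_{t-1}^++\tilde r^t\|^2=\|S_{t-1}^+\|^2+\|\tilde r^t\|^2,\\
\mathbf E_t\|D_t\|^2&=\mathbf E_t\|D_{t-1}+r^t-\tilde r^t\|^2=\|D_{t-1}\|^2+\mathbf E_t\|\tilde r^t\|^2-\|r^t\|^2.
\end{aligned}$$
Summing over $t$ gives
$$\|S_T^+\|^2\le TG^2,\qquad\mathbf E\|D_T\|^2\le TG^2.\tag{6}$$
By Markov's inequality, $\|D_T\|^2\le TG^2/p$ with probability at least $1-p$. On that event, Equation 5 gives $TR_i^T\le(1+1/\sqrt p)\,G\sqrt{M_iT}$, which is the claim. ■

**Remark.** A logarithmic dependence on $1/p$, as in [5], needs only a different last step. A Hilbert-space martingale with $D_0=0$ and increments of norm at most $c$ satisfies $\Pr[\|D_T\|\ge s]\le2e^{-s^2/(2Tc^2)}$ [12, Theorem 3.5]. Here we may take $c=2G$, since $\|r^t\|\le\mathbf E_t\|\tilde r^t\|\le G$. So $1/\sqrt p$ can be replaced by $\sqrt{8\ln(2/p)}$ in Theorems 2–4.

### A.3 Specific MCCFR Variants

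It remains to check Equation 4. By Equation 3, if the values $\tilde v^t(I,\cdot)$ lie in an interval of length $\ell$, then $|\tilde r^t(I,a)|\le\ell$ for all $a$. In particular, $\tilde r^t(I,\cdot)=0$ if no history in the block passes through $I$.

#### A.3.1 Outcome-Sampling

**Proof of Theorem 3:** The sampled history passes through at most one member $I$ of each class. At that $I$, the sampled action has $|\tilde v^t(I,a)|\le U_i/\delta$, and every other action has value zero. So Equation 4 holds with $L=U_i/\delta$. ■

#### A.3.2 External-Sampling

**Proof of Theorem 2:** Take two distinct histories that agree with $\tau$ and at which player $i$ is to act. If one is a prefix of the other, the longer contains more actions of player $i$. Otherwise they branch apart, and since $\tau$ fixes all other moves, they do so at a move of player $i$. In both cases player $i$'s action sequences differ.

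Hence the information sets of a class together contain at most one history $h$ that agrees with $\tau$. Only the set $I$ containing $h$ can have nonzero sampled regrets. Because $q^t=\pi_{-i}^t$,
$$\tilde v^t(I,a)=\sum_{z\in Q^t:\;ha\sqsubseteq z}\pi_i^t(ha,z)\,u_i(z).$$
This is the expected payoff from $ha$ when player $i$ follows $\sigma_i^t$ and all other moves follow $\tau$. It therefore lies in $[\min u_i,\max u_i]$, and Equation 4 holds with $L=\Delta_{u,i}$. ■

#### A.3.3 Other Sampling Schemes

The next statement is [2, Theorem 7] with a smaller constant. We make explicit the normalization of the utilities and the quantifier on $\sigma_i$. Section A.5 shows that neither can be dropped.

**Corollary 1** *Let $\min u_i\le0\le\max u_i$ and $\delta>0$. Suppose that on every iteration, for every class $B$ and every profile of the form $\sigma=(\sigma_i,\sigma_{-i}^t)$,*
$$\sum_{I\in B}\Bigg(\sum_{z\in Q^t\cap Z_I}\frac{\pi_{-i}^\sigma(z)\,\pi_i^\sigma(z[I],z)}{q^t(z)}\Bigg)^2\le\frac1{\delta^2}.\tag{7}$$
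*Then the conclusion of Theorem 4 holds with $L=\Delta_{u,i}/\delta$.*

**Proof:** Let $m(I)=\max_a\sum_{z\in Q^t\cap Z_{I,a}}\pi_{-i}^t(z)\pi_i^t(z[I]a,z)/q^t(z)$. Every $\tilde v^t(I,a)$ lies between $m(I)\min u_i$ and $m(I)\max u_i$, so $|\tilde r^t(I,a)|\le\Delta_{u,i}m(I)$. Let $\sigma_i$ take an action attaining $m(I)$ at each $I\in B$ and agree with $\sigma_i^t$ elsewhere. No history passes through two members of $B$, so Equation 7 reads $\sum_{I\in B}m(I)^2\le1/\delta^2$. Equation 4 follows. ■

### A.4 Vanilla CFR

**Proof of Theorem 1:** By Lemma 1, $r^t$ is an average of the vectors that external-sampling would produce at $\sigma^t$. Each of these satisfies Equation 4 with $L=\Delta_{u,i}$, so by convexity $r^t$ does too. For vanilla CFR we have $\tilde r^t=r^t$ and $D_T=0$, and Equations 5 and 6 give the bound. ■

### A.5 Necessity of the Hypotheses

In both examples, the game consists of a single decision by player $i$, and we use outcome-sampling.

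**The utilities must be normalized.** Let two actions pay $1$ and $1+\eta$, and sample them uniformly, so that $\delta=1/2$ and $\Delta_{u,i}=\eta$. Then $R_i^T=\eta\bar s$, where $\bar s$ is the average probability that $\sigma_i^1,\dots,\sigma_i^T$ give to the first action. Take $T=10^4$ and $p=1/4$. Read literally, Theorems 5 and 7 of [2] each give $R_i^T<0.15\,\eta$ with probability at least $3/4$, for every $\eta>0$.

At $\eta=0$, symmetry shows that at least half of the $2^T$ equally likely sample sequences have $\bar s\ge1/2$. Also $S_1=\pm(1,-1)$, and Lemma 1 gives $\langle S_{t-1}^+,S_t\rangle=\|S_{t-1}^+\|^2$. By induction, $S_t^+\ne0$ for all $t\ge1$. Regret-matching is continuous at such vectors, so along each sample sequence $\bar s$ is continuous in $\eta$ at $0$. For small $\eta>0$ we therefore have $R_i^T\ge0.4\,\eta$ with probability at least $1/2$, contradicting that reading.

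**Equation 7 at $\sigma^t$ alone is not enough.** Let three actions pay $0$, $1$, and $2$. Sample from $q^t=(1-\epsilon)\sigma_i^t+\epsilon/3$ with $\epsilon=1/(10T)$. Equation 7 holds at $\sigma=\sigma^t$ with $\delta=1/2$. With probability at least $(1-\epsilon)^T/3\ge0.3$, the middle action is sampled on every iteration, because regret-matching plays only that action for as long as no other has been sampled. On this event $R_i^T=1$, whereas the bound for $p=1/4$ tends to zero as $T$ grows.
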